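# GLOBAL HYPERPARAMETER OPTIMIZATION ON GAUSSIAN DATA: POLYNOMIAL TIME FOR SEPARABLE REGULARIZERS AND LPN-HARDNESS FOR NONSEPARABLE ONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bilevel methods tune many regularization weights at once, but they guarantee only stationarity. Grid search gives a global guarantee at a cost exponential in the number $M$ of weights. We study whether this cost is necessary for least squares regression with isotropic Gaussian features and Gaussian noise. For convex regularizers that separate over blocks, including group Lasso and sparse group Lasso, it is not. Suppose the labels have variance at most one and the noise level is at least $\varepsilon$. We give an algorithm whose hyperparameters come within a factor $1+\varepsilon$ of the best test error over all positive weights. It uses polynomially many arithmetic operations and proximal evaluations. It applies to every such signal, and needs sample sizes linear in $M$, logarithmic in the dimension and polynomial in $1/\varepsilon$. For $M$ fused Lasso norms acting on the same vector, we prove the opposite under the learning parity with noise (LPN) assumption. On a samplable family of instances, exhaustive tuning explains almost all of the label variance, while no polynomial-time learner explains more than a small fraction.

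## 1 INTRODUCTION

Hyperparameter optimization (HO) for regularized regression starts from training data $(A,b)\in\mathbb R^{n\times d}\times\mathbb R^n$ and the lower-level (LL) problem

$$\min_x\ \tfrac12 S(x)^2+R_\lambda(x),\qquad S(x):=\frac{\|Ax-b\|}{\sqrt n},\qquad R_\lambda:=\sum_i\lambda_iR_i. \tag{1}$$

Here $\|\cdot\|$ is the Euclidean norm. Weights range over $(0,\infty]$, and $\lambda_i=\infty$ imposes $R_i(x)=0$. The upper level uses $m$ validation samples to choose $\lambda$. Its purpose is to minimize the test error $\mathcal E(x)$, the expected squared error on a new sample. The target is therefore

$$\mathrm{OPT}:=\inf\{\mathcal E(x):\ x\text{ solves (1) for some }\lambda>0\}. \tag{2}$$

The duality based penalty methods of [1] handle hundreds of weights and outperform grid search on synthetic Gaussian regression problems. Their theory concerns stationarity of a penalized problem. It leaves open whether any efficient method can approach OPT on such data when $M$ is large.

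The paper [1] uses different algorithms for regularizers on disjoint blocks and for regularizers that interact on one vector, because the projections differ. We show that a closely related distinction governs the complexity of (2).

Table 1: Results for isotropic Gaussian data with label variance at most one and noise level at least $\varepsilon$.

| Regularizers | Examples | Polynomial-time test error |
|---|---|---|
| Separable over blocks | Group Lasso, sparse group Lasso, any norm on each block | At most $(1+\varepsilon)\mathrm{OPT}$, given enough samples (Theorem 3.2) |
| $M$ norms on one vector | Fused Lasso with $M$ edge classes | At least $1-\varepsilon$ on instances with $\mathrm{OPT}\le2\varepsilon^2$, under LPN (Theorem 3.4) |

### 1.1 RELATED WORK

**Hyperparameter Optimization.** Implicit differentiation [2; 3] and duality or gap function methods [1; 4; 5] are local. General global methods cover the parameter domain, at a cost exponential in $M$ [6]. Oracle inequalities for validation [7] take the minimization over $\lambda$ as given. On worst-case data, minimizing validation error is NP-hard even for one Lasso weight [8]. That result does not address random data, or learners that may leave the regularization path.

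**Regression with Gaussian Designs.** Approximate message passing (AMP) reduces regression to denoising [9; 10]. The closest earlier result is due to Mousavi, Maleki and Baraniuk [11], who tune the denoiser in each AMP step and obtain the asymptotically optimal single Lasso weight. We adopt that strategy. Ignatiadis and Lolas [12] tune a fixed number of ridge groups, asymptotically and under a random effects model. See also [13] for adaptive Lasso tuning and [14; 15] for asymptotically optimal penalties.

Our analysis uses Gaussian conditioning [16; 10] and Gordon's comparison inequality [17; 18]. Related AMP work treats nonseparable denoisers [19], finite samples [20] and orthogonalized iterations [21]. Our formula for $\lambda$ is an empirical form of the usual AMP calibration.

**Computational Barriers.** Using cryptography to separate efficient from inefficient learners goes back at least to [22; 23]. We apply this idea to HO, with the assumption of [24].

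### 1.2 NOVELTY AND CONTRIBUTIONS

- For block-separable regularizers and Gaussian data, we give a fully polynomial approximation scheme for (2). To our knowledge it is the first for a growing number of nonsmooth regularizers. No sparsity, prior distribution or proportional limit is assumed.
- We give finite-sample certificates that transfer between denoising and problem (1), uniformly over all positive weights. They remain valid near interpolation, where a knapsack constraint couples the blocks.
- Under LPN, we show that without separability no constant-factor guarantee is possible in the same data model. This holds even for learners that may output any vector.

## 2 DENOISING BASED CERTIFICATION FRAMEWORK

**Assumption 2.1.** All samples are independent copies of $(a,\langle a,x^\circ\rangle+\sigma w)$, where $a\sim N(0,I_d)$ and $w\sim N(0,1)$ are independent. The unknown $x^\circ$ and $\sigma$ satisfy $\sigma^2+\|x^\circ\|^2\le1$ and $\sigma\ge\varepsilon$.

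Thus $\mathcal E(x)=\sigma^2+\|x-x^\circ\|^2$. We write $T(x):=\sqrt{\mathcal E(x)}$.

**Assumption 2.2.** The coordinates are partitioned into $M$ blocks, and $x^{(i)}$ denotes $x$ with all other blocks set to zero. For $1\le i\le M$, $R_i$ is a convex function of $x^{(i)}$. There may be one shared convex regularizer $R_0$ with $R_0(x)=\sum_iR_0(x^{(i)})$. For a known $\kappa\ge2$, each $R_i$ satisfies, on the coordinates on which it acts,

$$\kappa^{-1}\min\{\|x\|,\|x\|^2\}\le R_i(x)\le\kappa\max\{\|x\|,\|x\|^2\}. \tag{3}$$

Every norm satisfies (3) for some $\kappa$, as does $\frac12\|x\|^2$. Sparse group Lasso has $R_i(x)=\|x^{(i)}\|$ and $R_0(x)=\|x\|_1$. If $R_0$ is absent, the index $0$ is dropped below. The map

$$\operatorname{prox}_\theta(y):=\arg\min_x\ \tfrac12\|x-y\|^2+R_\theta(x)$$

acts blockwise, and its $i$-th block depends only on $(\theta_0,\theta_i)$ and $y^{(i)}$.

Throughout, $C$ and $c$ denote positive absolute constants. In this section and in Algorithm 1, $\varepsilon$ is below a small absolute constant. We set

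$$\eta=\varepsilon^{10},\qquad\gamma=\varepsilon^{13},\qquad\delta=\varepsilon^{42},\qquad N=\lceil\varepsilon^{-3}\rceil,\qquad\omega=(\delta/d)^7 .$$

The one-dimensional grid $\mathcal G$ consists of $\infty$ and the numbers $(\omega/\kappa)(1+\omega)^j\le2\kappa/\omega$, for $j=0,1,\dots$. For a failure probability $p$, our sample size condition is

$$\min\{n,m\}\ge\varepsilon^{-C}\big(M\log(d\kappa)+\log(1/p)\big). \tag{4}$$

For $Z\in\mathbb R^d$, define a surrogate for the training residual $S$ by

$$Q_Z(x):=T(x)-\langle Z,x-x^\circ\rangle .$$

**Definition 2.3.** A vector $Z$ is *faithful* if $\|Z\|\le4\sqrt d$, $|\langle Z,x^\circ\rangle|\le\delta$, and the following holds. For every $\lambda>0$ and every $x$ with $T(x)\le2$ and $R_\lambda(x)<\infty$, the set $\{R_\lambda\le R_\lambda(x)\}$ contains points $x'$ and $x''$ with

$$Q_Z(x')\le S(x)+\delta,\qquad|T(x')-T(x)|\le\delta, \tag{F1}$$

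$$S(x'')\le(Q_Z(x)+\delta)_+,\qquad T(x'')\le T(x)+\delta. \tag{F2}$$

The next three results assume Assumptions 2.1 and 2.2. They are proved in Appendix A.

**Lemma 2.4.** *Let $g_0,\dots,g_N$ be independent $N(0,I_d)$ vectors, with arbitrary dependence on the data. Under (4), with probability at least $1-p/3$, every vector within distance $\delta/10$ of*

$$\mathcal Z:=\Big\{n^{-1/2}\textstyle\sum_{l=0}^Nu_lg_l:\ u\in\mathbb R^{N+1},\ \|u\|=1\Big\}$$

*is faithful.*

Given a faithful $Z$, every good LL solution has a counterpart in the denoising problem with input $x^\circ+tZ$.

**Proposition 2.5.** *Let $Z$ be faithful and $b\ne0$. Let $x^*$ solve (1) for some $\lambda>0$, with $T(x^*)\le1$. If $\sqrt\delta\le s\le\varepsilon^3$ and $|t-T(x^*)|\le s$, then there is $\theta\in[0,\infty]^{M+1}$ such that $\hat x=\operatorname{prox}_\theta(x^\circ+tZ)$ satisfies*

$$|T(\hat x)-t|\le s/\varepsilon^2,\qquad Q_Z(\hat x)\ge-\delta .$$

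Conversely, conditions of this form certify a hyperparameter vector.

**Proposition 2.6.** *Let $Z$ be faithful, $t\in[\varepsilon/2,3/2]$, $\theta>0$ and $\hat x=\operatorname{prox}_\theta(x^\circ+tZ)$. Suppose*

$$|T(\hat x)-t|\le\varepsilon^8,\qquad\beta\ge\varepsilon^9,\qquad\delta\le\beta-Q_Z(\hat x)\le\varepsilon^8 .$$

*Then every $x$ that solves (1) at $\lambda=\beta\theta/t$ to within $\varepsilon^{17}$ in objective value has $T(x)\le t+\varepsilon^2$.*

The condition on $Q_Z$ says, roughly, that the denoiser uses at most $n$ degrees of freedom. Choosing the best denoiser on each block may violate it, and the calibrated weights would then be negative.

## 3 GLOBAL TUNING ALGORITHM AND HARDNESS

### 3.1 SEPARABLE REGULARIZERS

The algorithm has two phases. The first produces an observation $x^\circ+\tau Z$, with $Z$ faithful and $\tau$ at most about $\sqrt{\mathrm{OPT}}$. The second searches for a certificate.

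Split the validation set into $2N+1$ batches of size $m_0=\lfloor m/(2N+1)\rfloor$. For a batch $(A',b')$, put

$$\hat v=\|b'\|^2/m_0,\qquad\xi=A'^\top b'/m_0,\qquad\hat{\mathcal E}(x)=\hat v-2\langle\xi,x\rangle+\|x\|^2 .$$

Unlike the validation loss, $\hat{\mathcal E}$ is additive over blocks. Block $i$ contributes $e_i=\|x^{(i)}\|^2-2\langle\xi,x^{(i)}\rangle$.

**Certificate test at $(y,t)$.** For $\theta\in\mathcal G^{M+1}$ and $x=\operatorname{prox}_\theta(y)$, let $\tilde e_i$ be $e_i$ rounded to the nearest multiple of $\eta/M$. We say that $\theta$ *passes* if

$$\max_i|e_i|\le16,\qquad\Big|\hat v+\sum_i\tilde e_i-t^2\Big|\le\eta,\qquad\hat Q:=t-\frac{\langle y-\xi,x\rangle}{t}\ge-\eta. \tag{5}$$

A passing $\theta$, if one exists, is found by the knapsack dynamic program. Enumerate $\theta_0$ and process the blocks in order. For each of the $O(M^2/\eta)$ partial sums of the $\tilde e_i$, store the least partial sum of $\langle y-\xi,x^{(i)}\rangle$.

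---

**Algorithm 1** Global tuning by denoising

In Gram–Schmidt orthonormalization, a dependent input produces the zero vector.

1. Set $x_1=0$.
2. For $k=1,\dots,N$:
   - Orthonormalize the training residuals $Ax_l-b$, $l\le k$, to obtain $r_1,\dots,r_k$.
   - On a fresh batch, orthonormalize $A'x_l-b'$, $l\le k$, to obtain $r'_1,\dots,r'_k$.
   - Set $\hat c_l=\langle r'_l,A'x_k-b'\rangle/\sqrt{m_0}$, $\ \tau_k=\|\hat c\|$ and $y_k=x_k-n^{-1/2}A^\top\sum_{l\le k}\hat c_lr_l$.
   - On another fresh batch, let $x_{k+1}$ minimize $\hat{\mathcal E}$ over $\{\operatorname{prox}_\theta(y_k):\theta\in\mathcal G^{M+1}\}$. This is done blockwise for each $\theta_0$.
3. Let $(y,\tau)$ be the pair $(y_k,\tau_k)$ with least $\tau_k$. Draw $g_0\sim N(0,I_d)$.
4. For $t=\tau+j\gamma$, $j=0,\dots,\lceil1/\gamma\rceil$, set $y^t=y+\sqrt{(t^2-\tau^2)/n}\,g_0$ and run the test at $(y^t,t)$ on the last batch.
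5. At the first $t$ with a passing $\theta$, return $\hat\lambda=(\hat Q+4\varepsilon^9)\,\theta/t$.

---

The orthonormalization plays the role of the Onsager correction in AMP. The next lemma holds however $x_{k+1}$ is selected from the quantities already computed, so errors do not compound across iterations.

**Lemma 3.1.** *Under Assumption 2.1 and (4), there are independent $N(0,I_d)$ vectors $g_1,\dots,g_N$, independent of $g_0$, with the following property. With probability at least $1-p/3$, for all $k$ and all levels $t$ in Step 4,*

$$|\tau_k-T(x_k)|\le\delta\,T(x_k),$$

*and both $(y_k-x^\circ)/\tau_k$ and $(y^t-x^\circ)/t$ lie within $\delta/10$ of $\mathcal Z$.*

**Theorem 3.2.** *There are absolute constants $C,c>0$ such that the following holds. Let $\varepsilon,p\in(0,1/2]$, and suppose Assumptions 2.1 and 2.2 and condition (4) hold. Run Algorithm 1 with accuracy parameter $c\varepsilon$. With probability at least $1-p$, it returns $\hat\lambda>0$ such that every $x$ solving (1) at $\hat\lambda$ to within $\varepsilon^C$ in objective value satisfies*

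$$\mathcal E(x)\le(1+\varepsilon)\,\mathrm{OPT}.$$

*The number of exact arithmetic operations and blockwise proximal evaluations is polynomial in $n,m,d,1/\varepsilon$ and $\log\kappa$.*

The proofs are in Appendices B.1 and B.2. The degree of the polynomial does not depend on $M$. The benchmark OPT is computed on the same training sample, by an oracle that knows $x^\circ$.

### 3.2 NONSEPARABLE REGULARIZERS

We now keep the data model and the growth condition (3), but let all regularizers act on the whole vector.

**Assumption 3.3 (LPN [24]).** Fix $\nu\in(0,1/2)$ and a polynomial $J=J(k)$. Let $H\in\mathbb F_2^{J\times k}$, $s\in\mathbb F_2^k$ and $u\in\mathbb F_2^J$ be independent and uniform. Let $e$ have independent Bernoulli($\nu$) entries. Every randomized polynomial-time algorithm distinguishes $(H,Hs+e)$ from $(H,u)$ with advantage $o(1)$ as $k\to\infty$.

In this subsection, algorithms are Turing machines that read the data to polynomially many bits.

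**Theorem 3.4.** *Fix a rational $\varepsilon\in(0,1/2)$ and polynomial sample sizes $n(M),m(M)\ge M$. For odd $M$, there is an efficiently samplable distribution over signals $x^\circ$ and edge sets $E_1,\dots,E_M$ on $d=O_\varepsilon(M(n+m))$ vertices with the following properties. Take $\sigma=\varepsilon$, $\|x^\circ\|^2=1-\varepsilon^2$, data as in Assumption 2.1, and the norms*

$$R_i(x)=\sum_{\{q,q'\}\in E_i}|x_q-x_{q'}|+d^{-4}\|x\|_1 .$$

*Then each statement below holds with probability $1-o(1)$ as $M\to\infty$.*

1. *$\mathrm{OPT}\le2\varepsilon^2$. If $m\ge CM$, validation over an explicit list of $2^{(M-1)/2}$ weight vectors finds a model with test error at most $4\varepsilon^2$.*
2. *Under Assumption 3.3, any given randomized polynomial-time algorithm that receives the norms and all the data outputs a vector $\hat x$ with $\mathcal E(\hat x)\ge1-\varepsilon$.*

The proof is in Appendix B.3. These norms satisfy (3) with $\kappa=d^4$, and $n=m=M^2$ satisfies (4) for fixed $p$ and large $M$. Separability is therefore the only hypothesis of Theorem 3.2 that fails. The second statement also covers the final iterate of any polynomial-time penalty method, whether or not that iterate solves an LL problem.

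## 4 CONCLUSION

On isotropic Gaussian data with noise bounded below, block-separable regularizers can be tuned to near-optimal test error in polynomial time. Under LPN, general sums of norms cannot.

The positive result is a complexity statement. Its exponents are large, and it makes no claim at the sample sizes used in [1]. It concerns test error, not the minimum of the empirical validation loss. Correlated or non-Gaussian features, and losses other than least squares, remain open.

## A PROOFS FOR SECTION 2

### A.1 PRELIMINARIES

Let $G=[A,-w]$, where $w$ is the training noise vector, and let $v(x)=(x-x^\circ,\sigma)$. Then $G$ is a standard Gaussian matrix, $Ax-b=Gv(x)$ and $T(x)=\|v(x)\|$.

The function $T$ is 1-Lipschitz and $\nabla^2T\succeq(\sigma^2/T^3)I$. Hence $Q_Z$ is convex, and it is $\mu$-strongly convex on $\{T\le3\}$ with $\mu=\varepsilon^2/27$. Also $\|x\|\le1+T(x)$.

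We use three standard facts [25]:

- An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $a$ with probability at most $2\exp(-a^2/2L^2)$.
- A standard Gaussian $k\times l$ matrix has norm at most $\sqrt k+\sqrt l+a$, except with probability $2\exp(-ca^2)$.
- An average of $m_0$ independent products of two jointly Gaussian centered variables of variance at most one deviates from its mean by more than $a\le1$ with probability at most $2\exp(-cm_0a^2)$.

**Theorem A.1 ([17; 18]).** *Let $\mathcal V$ and $\mathcal U$ be compact, and let $g,h$ be independent standard Gaussian vectors. Put*

$$\Phi=\min_{v\in\mathcal V}\max_{u\in\mathcal U}\langle u,Gv\rangle,\qquad\phi=\min_{v\in\mathcal V}\max_{u\in\mathcal U}\ \|v\|\langle h,u\rangle+\|u\|\langle g,v\rangle .$$

*Then $\Pr(\Phi<a)\le2\Pr(\phi\le a)$ for all $a$. If both sets are convex, then also $\Pr(\Phi>a)\le2\Pr(\phi\ge a)$.*

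For $\theta\in[0,\infty]^{M+1}$, let $\theta^+$ be obtained by rounding each entry up to $\mathcal G$.

**Lemma A.2.** *Let $\rho=\delta/(100\sqrt d)$.*

*(a) If $\|y\|\le9\sqrt d$, then $\|\operatorname{prox}_\theta(y)-\operatorname{prox}_{\theta^+}(y)\|\le\rho$.*

*(b) If $\|x\|\le3$ and $R_\theta(x)\le1$, then some $\bar x$ satisfies $R_{\theta^+}(\bar x)\le1$ and $\|\bar x-x\|\le\rho$.*

*Proof.* Put $Y=9\sqrt d$, and suppose $\|x\|\le Y$ and $R_\theta(x)\le Y^2$. Form $x'$ by setting to zero the coordinates of every regularizer with $\theta_i^+=\infty$. For such $i$ we have $\theta_i\ge\kappa/\omega$, so by (3) these coordinates have norm at most $Y\sqrt\omega$. For the other $i$, we have $\theta_i^+\le(1+\omega)\theta_i+\omega/\kappa$ and $R_i(x')\le R_i(x)\le\kappa Y^2$. Since $M\le d$,

$$\|x'-x\|\le\omega',\qquad R_{\theta^+}(x')\le R_\theta(x)+\omega',\qquad\omega':=Cd^2\sqrt\omega .$$

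For (b), take $\bar x=x'/(1+\omega')$. Convexity gives $R_{\theta^+}(\bar x)\le1$, and $\|\bar x-x\|\le4\omega'\le\rho$.

For (a), let $F_\theta=\frac12\|\cdot-y\|^2+R_\theta$. Let $x$ and $x^+$ minimize $F_\theta$ and $F_{\theta^+}$. The proximal map is nonexpansive and fixes $0$, so $\|x\|\le Y$. Comparison with $0$ gives $R_\theta(x)\le Y^2$. Thus

$$F_\theta(x^+)\le F_{\theta^+}(x^+)\le F_{\theta^+}(x')\le F_\theta(x)+3Y\omega'.$$

Strong convexity gives $\|x-x^+\|^2\le6Y\omega'\le C\delta^{7/2}/d\le\rho^2$. ∎

### A.2 PROOF OF LEMMA 2.4

Put $\delta_0=\delta/10$. For $\theta\in\mathcal G^{M+1}$ and integers $j\ge0$ with $(j+1)\delta_0\le3$, consider

$$\mathcal C_{\theta,j}=\{R_\theta\le1,\ j\delta_0\le T\le(j+1)\delta_0\},\qquad\mathcal D_{\theta,j}=\{R_\theta\le1,\ T\le(j+1)\delta_0\}.$$

These sets are deterministic and compact, and $\mathcal D_{\theta,j}$ is convex. For each nonempty set $\mathcal C$ of either type, let $q(\mathcal C)=\mathbb E\min_{\mathcal C}Q_Z$ for $Z\sim N(0,I_d/n)$. This minimum is 3-Lipschitz in $Z$.

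**Training side.** Apply Theorem A.1 with $\mathcal V=v(\mathcal C)$ and $\mathcal U$ the unit ball. Then $\Phi/\sqrt n=\min_{\mathcal C}S$ and $\phi/\sqrt n=(\tilde q)_+$, where

$$\tilde q=n^{-1/2}\min_{x\in\mathcal C}\big(T(x)\|h\|+\langle g,v(x)\rangle\big).$$

Take $Z$ to be $-n^{-1/2}$ times the first $d$ coordinates of $g$. Then $\tilde q$ differs from $\min_{\mathcal C}Q_Z$ by at most $3|\|h\|/\sqrt n-1|+|g_{d+1}|/\sqrt n$. Hence $\Pr(|\tilde q-q(\mathcal C)|\ge\delta_0)\le C\exp(-cn\delta^2)$. Except with probability $C\exp(-cn\delta^2)$, we obtain

$$\min_{\mathcal C}S\ge q(\mathcal C)-\delta_0,\qquad\text{and, for convex }\mathcal C,\quad\min_{\mathcal C}S\le(q(\mathcal C)+\delta_0)_+ . \tag{6}$$

For the second bound, let $a/\sqrt n$ decrease to $(q(\mathcal C)+\delta_0)_+$ in Theorem A.1.

**Surrogate side.** Except with probability $C\exp(-cn)$, both $A$ and $[g_0,\dots,g_N]$ have norm at most $3\sqrt{dn}$. Take a $(c\delta/\sqrt d)$-net of the unit sphere of $\mathbb R^{N+1}$. Each net point gives a vector with law $N(0,I_d/n)$. Concentration on the net and the Lipschitz bound give

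$$|\min_{\mathcal C}Q_Z-q(\mathcal C)|\le\delta_0,\qquad|\langle Z,x^\circ\rangle|\le\delta_0\qquad\text{for all }Z\in\mathcal Z .$$

There are $O(|\mathcal G|^{M+1}/\delta)$ sets and at most $(C\sqrt d/\delta)^{N+1}$ net points. By (4) and a union bound, all these events hold with probability at least $1-p/3$. No independence between the two sides is used.

**Transfer.** Let $Z$ be within $\delta_0$ of $\mathcal Z$. Then $\|Z\|\le4\sqrt d$, $|\langle Z,x^\circ\rangle|\le\delta$, and $|\min_{\mathcal C}Q_Z-q(\mathcal C)|\le4\delta_0$ for every set in the family.

Given $\lambda$ and $x$ as in Definition 2.3, put $\theta=\lambda/R_\lambda(x)$, or $\theta=\infty$ if $x=0$. Lemma A.2(b) gives $\bar x$ in $\{R_{\theta^+}\le1\}\subset\{R_\lambda\le R_\lambda(x)\}$. Passing from $x$ to $\bar x$ changes each of $T$, $S$ and $Q_Z$ by at most $\delta_0$.

Choose $j$ with $\bar x\in\mathcal C_{\theta^+,j}$. Let $x'$ minimize $Q_Z$ on $\mathcal C_{\theta^+,j}$, and let $x''$ minimize $S$ on $\mathcal D_{\theta^+,j}$. By (6),

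$$Q_Z(x')\le S(\bar x)+5\delta_0,\qquad S(x'')\le(Q_Z(\bar x)+5\delta_0)_+ .$$

Also $|T(x')-T(\bar x)|\le\delta_0$ and $T(x'')\le T(\bar x)+\delta_0$. This proves (F1) and (F2). ∎

### A.3 PROOF OF PROPOSITION 2.5

The point $x^*$ minimizes $S$ on the compact convex set $\mathcal B=\{R_\lambda\le R_\lambda(x^*)\}$. Moreover $S(x^*)>0$. Otherwise $0\in\partial R_\lambda(x^*)$, which forces $x^*=0$ and $b=0$.

For $x\in\mathcal B$ with $T(x)\le2$, (F2) gives $0<S(x^*)\le(Q_Z(x)+\delta)_+$. Therefore

$$Q_Z(x)\ge S(x^*)-\delta. \tag{7}$$

By (F1), some $x'\in\mathcal B$ has $Q_Z(x')\le S(x^*)+\delta$ and $|T(x')-t|\le2s$.

Let $y=x^\circ+tZ$ and $Q^t=Q_Z+(T-t)^2/(2t)$. Expanding shows that $Q^t(x)=\|x-y\|^2/(2t)$ plus a constant. So the projection $\hat x$ of $y$ onto $\mathcal B$ minimizes $Q^t$ there. Since $t\ge\varepsilon/2$, both $x'$ and $\hat x$ lie in the convex set

$$\mathcal S=\{x\in\mathcal B:\ Q_Z(x)\le S(x^*)+\delta+4s^2/\varepsilon\}.$$

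Take $x\in\mathcal S$ with $T(x)\le2$, and apply (7) to the midpoint of $x$ and $x'$. Strong convexity gives

$$\tfrac\mu8\|x-x'\|^2\le2\delta+4s^2/\varepsilon,\qquad\text{so}\qquad\|x-x'\|\le Cs\varepsilon^{-3/2}.$$

In particular $T(x)<2$. As $\mathcal S$ is connected and contains $x'$, all of $\mathcal S$ lies in $\{T<2\}$. Hence $|T(\hat x)-t|\le2s+Cs\varepsilon^{-3/2}\le s/\varepsilon^2$, and (7) gives $Q_Z(\hat x)\ge-\delta$.

It remains to write $\hat x$ as a proximal point. If $x^*=0$, take $\theta=\infty$. Otherwise $0$ is a Slater point of $\mathcal B$ in the subspace where $R_\lambda$ is finite, so the projection has a Lagrange multiplier $a\ge0$. Take $\theta_i=a\lambda_i$ for finite $\lambda_i$, and $\theta_i=\infty$ otherwise. ∎

### A.4 PROOF OF PROPOSITION 2.6

Put $\alpha=\theta/t$ and $\Psi=Q_Z+R_\alpha$. The proximal optimality condition reads $Z-(\hat x-x^\circ)/t\in\partial R_\alpha(\hat x)$. Thus $\Psi$ has the subgradient $(\hat x-x^\circ)(1/T(\hat x)-1/t)$ at $\hat x$, whose norm is at most $2\varepsilon^7$. For $T(x)\le3$ we have $\|x-\hat x\|\le6$, so

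$$\Psi(x)\ge\Psi(\hat x)-12\varepsilon^7+\tfrac\mu2\|x-\hat x\|^2. \tag{8}$$

By (F2), some $x''$ has $S(x'')\le\beta$, $R_\alpha(x'')\le R_\alpha(\hat x)$ and $T(x'')<2$. Hence the convex set

$$\mathcal S=\{x:\ \tfrac12S(x)^2+\beta R_\alpha(x)\le\tfrac12\beta^2+\beta R_\alpha(\hat x)+\varepsilon^{17}\}$$

contains $x''$ and all approximate solutions in the statement. Since $\beta S\le\frac12S^2+\frac12\beta^2$ and $\beta\ge\varepsilon^9$, every $x\in\mathcal S$ satisfies

$$S(x)+R_\alpha(x)\le\beta+R_\alpha(\hat x)+\varepsilon^8\le\Psi(\hat x)+2\varepsilon^8 .$$

If also $T(x)\le2$, then (F1) gives $x'$ with $\Psi(x')\le\Psi(\hat x)+3\varepsilon^8$ and $|T(x')-T(x)|\le\delta$. By (8), $\|x'-\hat x\|\le C\varepsilon^{5/2}$. Therefore

$$T(x)\le t+\varepsilon^8+\delta+C\varepsilon^{5/2}\le t+\varepsilon^2<2 .$$

Since $\mathcal S$ is connected and contains $x''$, this bound holds on all of $\mathcal S$. ∎

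## B PROOFS FOR SECTION 3

### B.1 PROOF OF LEMMA 3.1

Let $v_k=v(x_k)$, and let $q_1,q_2,\dots$ be the Gram–Schmidt vectors of $v_1,v_2,\dots$. Let $\Pi_k$ project onto the span of $q_1,\dots,q_k$, and let $\Pi'_k$ project onto the span of $r_1,\dots,r_k$.

**An exact representation.** Condition on the validation data, and reveal $Gv_1,G^\top r_1,Gv_2,G^\top r_2,\dots$ in order. The history before round $k$ determines $v_k$. We show inductively that, given this history, $(I-\Pi'_{k-1})G(I-\Pi_{k-1})$ is a standard Gaussian map between the corresponding subspaces.

If $q_k=0$, then $r_k=0$ and nothing new is revealed. We let $\tilde g_k$ be a fresh $N(0,I_{d+1})$ vector.

Otherwise $(I-\Pi'_{k-1})Gq_k$ is standard Gaussian in a space of dimension between $n-N$ and $n$. Call its norm $\chi_k$. Its direction is $r_k$, because $Gv_l$ lies in the range of $\Pi'_{k-1}$ for $l<k$. For the same reason $\langle G^\top r_k,q_l\rangle=0$ for $l<k$, while $\langle G^\top r_k,q_k\rangle=\chi_k$.

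Given this vector, $(I-\Pi_k)G^\top r_k$ and $(I-\Pi'_k)G(I-\Pi_k)$ are independent and standard Gaussian on their subspaces. This completes the induction. Adding an independent standard Gaussian in the range of $\Pi_k$ to the first of them gives a vector $\tilde g_k$ with

$$G^\top r_k=\chi_kq_k+\tilde g_k-\Pi_k\tilde g_k .$$

Here $\tilde g_k\sim N(0,I_{d+1})$ is independent of $\Pi_k$ and of $\tilde g_1,\dots,\tilde g_{k-1}$.

Put $\delta_1=\delta/(100N)$. Since $\Pi_k$ has rank at most $N$, condition (4) implies, with probability at least $1-p/6$,

$$\|n^{-1/2}G^\top r_k-q_k-n^{-1/2}\tilde g_k\|\le\delta_1\qquad\text{whenever }q_k\ne0. \tag{9}$$

Let $g_k$ consist of the first $d$ coordinates of $\tilde g_k$.

**The coefficients.** Write $v_k=\sum_lc^*_lq_l$. At indices with $q_l=0$ we take $c_l^*=0$, and there $\hat c_l=0$ as well. Let $G'$ be the Gaussian matrix of the batch defining $\hat c$. It is independent of $x_1,\dots,x_k$, so the vectors $G'q_l$ with $q_l\neq0$ are independent standard Gaussians.

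Their QR factorization is $[G'q_l]=\sqrt{m_0}\,[r'_l]\,U$, and thus $\hat c=Uc^*$. By the Bartlett decomposition, $\sqrt{m_0}\,U$ has standard normal entries above the diagonal. Its diagonal entries are chi variables with between $m_0-N$ and $m_0$ degrees of freedom. By (4), with probability at least $1-p/6$, we have $\|U-I\|\le\delta_1$ in every round. Then $\|\hat c-c^*\|\le\delta_1T(x_k)$, which gives the bound on $\tau_k$.

Multiply (9) by $\hat c_l$, sum, and keep the first $d$ coordinates. This gives

$$\Big\|y_k-x^\circ+n^{-1/2}\sum_l\hat c_lg_l\Big\|\le\delta_1T(x_k)+\sqrt N\delta_1\tau_k\le\tau_k\delta/10 .$$

Since $\hat c/\tau_k$ is a unit vector, the claim for $y_k$ follows. The claim for $y^t$ follows from

$$\frac{y^t-x^\circ}{t}=\frac\tau t\cdot\frac{y-x^\circ}\tau+\sqrt{1-\frac{\tau^2}{t^2}}\cdot\frac{g_0}{\sqrt n}.\qquad∎$$

### B.2 PROOF OF THEOREM 3.2

Write $\varepsilon$ for the small accuracy parameter used by the algorithm. It suffices to prove the factor $1+5\varepsilon$ with LL tolerance $\varepsilon^{17}$.

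**Step 1: validation estimates.** Each batch defining $\hat{\mathcal E}$ is independent of the inputs $y_k$ or $y^t$ on which it is used. Take a union bound over these inputs and over $\theta\in\mathcal G^{M+1}$. By (4), with probability at least $1-p/3$, every candidate $x$ satisfies

$$|\hat v-\mathcal E(0)|\le\delta,\qquad|\langle\xi-x^\circ,x\rangle|\le\delta\|x\|. \tag{10}$$

Then $|\hat{\mathcal E}(x)-\mathcal E(x)|\le\delta(3+2T(x))$. Consequently, if $T(x)\le2$ or $\hat{\mathcal E}(x)\le3$, we have

$$T(x)\le2,\qquad\|x\|\le3,\qquad|\hat{\mathcal E}(x)-\mathcal E(x)|\le7\delta. \tag{11}$$

We work on this event and those of Lemmas 2.4 and 3.1. All vectors $(y_k-x^\circ)/\tau_k$ and $(y^t-x^\circ)/t$ are then faithful, and every $\tau_k$ is at least $\varepsilon/2$.

The zero vector solves (1) for $\lambda=\infty$. So we may fix an LL solution $x^*$ with

$$\tau_*:=T(x^*)\le\min\{1,\sqrt{\mathrm{OPT}}+\delta\}.$$

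**Step 2: a scaling inequality.** For $a\ge1$ and any $z$, let $u=\operatorname{prox}_\theta(x^\circ+z)-x^\circ$ and $u_a=\operatorname{prox}_{a\theta}(x^\circ+az)-x^\circ$. Then $z-u\in\partial R_\theta(x^\circ+u)$ and $z-u_a/a\in\partial R_\theta(x^\circ+u_a)$.

Monotonicity gives $\langle u-u_a/a,\,u_a-u\rangle\ge0$. By Cauchy–Schwarz, $(\|u_a\|/a-\|u\|)(\|u_a\|-\|u\|)\le0$. Hence

$$\|u_a\|\le a\|u\|. \tag{12}$$

**Step 3: the first phase reaches $\tau\le\tau_*+\gamma$.** Suppose $\tau_*+\gamma<\tau_k\le1+\delta$. Put $\Delta_k=\tau_k^2-\tau_*^2$, so that $\Delta_k\ge2\varepsilon^{14}$.

Apply Proposition 2.5 with $Z=(y_k-x^\circ)/\tau_k$, $t=\tau_*$ and $s=\sqrt\delta$. It gives $\theta$ with

$$\|\operatorname{prox}_\theta(x^\circ+\tau_*Z)-x^\circ\|^2\le\tau_*^2-\sigma^2+3\varepsilon^{19}.$$

Use (12) with $a=\tau_k/\tau_*\le2/\varepsilon$. Since $\sigma^2/\tau_*^2\ge\varepsilon^2$,

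$$\mathcal E(\operatorname{prox}_{a\theta}(y_k))\le\tau_k^2-\sigma^2(a^2-1)+12\varepsilon^{17}\le\tau_k^2-\varepsilon^2\Delta_k+12\varepsilon^{17}.$$

We have $\|y_k\|\le9\sqrt d$, so rounding $a\theta$ to the grid costs $O(\delta)$ by Lemma A.2(a). Selecting $x_{k+1}$ costs $O(\delta)$ by (11). Replacing $\mathcal E(x_{k+1})$ by $\tau_{k+1}^2$ costs $O(\delta)$ by Lemma 3.1. Thus

$$\Delta_{k+1}\le(1-\varepsilon^2)\Delta_k+13\varepsilon^{17}\le(1-\varepsilon^2/2)\Delta_k .$$

In particular $\tau_{k+1}\le\tau_k$. Initially $\tau_1\le1+\delta$, and $2(1-\varepsilon^2/2)^{N-1}<2\varepsilon^{14}$. So some $k\le N$ has $\tau_k\le\tau_*+\gamma$.

**Step 4: a level at most $\tau_*+\gamma$ passes.** At a level $t$, put $Z=(y^t-x^\circ)/t$. Then

$$Q_Z(x)=T(x)-\langle y^t-x^\circ,x\rangle/t+\langle Z,x^\circ\rangle .$$

By (10), each candidate with $T(x)\le2$ satisfies

$$|\hat Q-Q_Z(x)|\le|T(x)-t|+7\delta/\varepsilon. \tag{13}$$

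By Step 3, some level has $|t-\tau_*|\le\gamma$. Apply Proposition 2.5 with $s=\gamma$, and then Lemma A.2(a). This gives a grid candidate $x$ with $|T(x)-t|\le2\varepsilon^{11}$ and $Q_Z(x)\ge-2\delta$. We check the three conditions in (5).

- Each $x^{(i)}$ is itself a candidate, obtained by giving the other blocks infinite weight. So (10) gives $|e_i|\le9+6(1+\delta)\le16$.
- By (11), $|\hat{\mathcal E}(x)-t^2|\le\eta/2$. Rounding the $e_i$ adds at most $\eta/2$.
- By (13), $\hat Q\ge-\eta$.

**Step 5: the output is certified.** The algorithm therefore stops at some $t\le\tau_*+\gamma$. Its candidate $\hat x$ has $|\hat{\mathcal E}(\hat x)-t^2|\le3\eta/2$. By (11), $|T(\hat x)^2-t^2|\le2\eta$, so $|T(\hat x)-t|\le2\varepsilon^9$. By (13), $|\hat Q-Q_Z(\hat x)|\le3\varepsilon^9$.

Hence $\beta=\hat Q+4\varepsilon^9$ satisfies $\beta\ge\varepsilon^9$ and $\beta-Q_Z(\hat x)\in[\varepsilon^9,7\varepsilon^9]$. Proposition 2.6 applies. Every $\varepsilon^{17}$-approximate solution $x$ of (1) at $\hat\lambda$ has

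$$T(x)\le\sqrt{\mathrm{OPT}}+\delta+\gamma+\varepsilon^2\le(1+2\varepsilon)\sqrt{\mathrm{OPT}},$$

since $\sqrt{\mathrm{OPT}}\ge\varepsilon$. Squaring gives the factor $1+5\varepsilon$.

**Cost.** There are $N+O(1/\gamma)$ denoising inputs. Each needs at most $M|\mathcal G|^2$ blockwise proximal evaluations and at most $|\mathcal G|$ dynamic programs of polynomial size. Finally, $|\mathcal G|=O(\omega^{-1}\log(\kappa/\omega))$ and $M\le d$. ∎

### B.3 PROOF OF THEOREM 3.4

**Construction.** Write $M=2k+1$ and $n'=n+m$. Set

$$\nu=\varepsilon^2/6,\qquad L=\lceil4k/\nu\rceil,\qquad J=n'\big\lceil2\varepsilon^{-1}(2+\log(1/\varepsilon))\big\rceil .$$

Given $(H,u)\in\mathbb F_2^{J\times k}\times\mathbb F_2^J$, create a vertex $(j,l,z)$ for each $1\le j\le J$, $0\le l\le k$ and $z\in\mathbb F_2$. Identify all vertices $(j,0,z)$ with a single root $o_z$. For $1\le l\le k$ and $a\in\mathbb F_2$, the edge class $E_{l,a}$ consists of

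$$\{(j,l-1,z),\ (j,l,z+H_{jl}a)\}\qquad\text{for all }j,z .$$

One further class $E_*$ attaches $L$ new leaves to each vertex $(j,k,0)$. There are $M$ classes and $d=2+2kJ+JL$ vertices. The graph depends only on $H$.

Put $a_0=\sqrt{(1-\varepsilon^2)/(JL)}$. Let $x^\circ$ equal $a_0(-1)^{u_j}$ on the leaves of index $j$, and zero elsewhere. The distribution in the theorem is obtained from $u=Hs+e$, as in Assumption 3.3.

**Proof of statement 1.** All $o(1)$ terms are in probability. Call the classes $E_*$ and $E_{l,s_l}$, $1\le l\le k$, *active*. Their union has two connected components. The vertex $(j,l,z)$ is joined to the root with index $z+\sum_{l'\le l}H_{jl'}s_{l'}$. In particular, the leaves of index $j$ are joined to the root with index $(Hs)_j$.

Let $\mathcal K$ be the plane of vectors that are constant on each component. Let $x^s\in\mathcal K$ equal $a_0(-1)^z$ on the component of $o_z$. Writing $|e|$ for the Hamming weight,

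$$\mathcal E(x^s)\le\varepsilon^2+\frac{4|e|}J+\frac{2+2kJ}{JL}\le\varepsilon^2+5\nu+o(1)=\tfrac{11}6\varepsilon^2+o(1).$$

Let $\lambda(s)$ give weight $d^2$ to active classes and $d^{-2}$ to the others. There are at most $d$ inactive edges, and $\|x^s\|_1\le2\sqrt d$. Hence $R_{\lambda(s)}(x^s)\le2/d+2Md^{-3/2}=o(1)$.

The vectors $v(x)$, $x\in\mathcal K$, span a space of dimension at most three that is independent of $G$. So $S=(1+o(1))T$ uniformly on $\mathcal K$.

Let $x$ solve (1) at $\lambda(s)$. Comparison with $x^s$ gives $S(x)\le S(x^s)+o(1)$. It also bounds the total variation of $x$ over active edges by $d^{-2}$. Replacing each coordinate by the value at its root yields $x'\in\mathcal K$ with $\|x-x'\|\le d^{-3/2}$. Since $\|A\|\le3\sqrt{dn}$ with probability $1-o(1)$, we have $S(x')\le S(x^s)+o(1)$. Thus $T(x)\le T(x^s)+o(1)$, and $\mathcal E(x)\le2\varepsilon^2$.

For exhaustive tuning, train one model for each $\lambda(s')$, $s'\in\mathbb F_2^k$. Given the training data, the mean squared validation error of a model $x$ has the law of $\mathcal E(x)\chi^2_m/m$. If $m\ge CM$, all $2^k$ ratios of validation error to test error lie in $[2/3,4/3]$ with probability $1-o(1)$. The selected model then has test error at most $4\varepsilon^2$.

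**Proof of statement 2.** First let $u$ be uniform and independent of $H$. Since $\mathcal E(\hat x)=1-2\langle\hat x,x^\circ\rangle+\|\hat x\|^2$, the event $\mathcal E(\hat x)<1-\varepsilon$ implies

$$\langle\hat x,x^\circ\rangle>\sqrt\varepsilon\,\|\hat x\|. \tag{14}$$

Consider a reference experiment in which the vector $\bar b$ of all $n'$ labels is replaced by an independent $N(0,I_{n'})$ vector. There $\hat x$ is independent of $u$. The signal is a sum of $J$ orthogonal vectors of norm at most $J^{-1/2}$, with independent signs. By Hoeffding's inequality, (14) has probability at most $\exp(-\varepsilon J/2)$ in this experiment.

The likelihood ratio of the true experiment to the reference experiment is at most $\varepsilon^{-n'}\exp(\|\bar b\|^2/2)$. In the true experiment the labels are marginally independent $N(0,1)$ variables, so $\|\bar b\|^2\le2n'$ with probability $1-o(1)$. The true probability of (14) is therefore at most

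$$o(1)+\varepsilon^{-n'}\exp(n'-\varepsilon J/2)\le o(1)+\exp(-n').$$

This bound holds for every algorithm.

Now fix a polynomial-time algorithm. Given $(H,u)$, a distinguisher builds the graph and $x^\circ$, and samples the data to the required precision with negligible statistical error. It runs the algorithm and accepts if $\varepsilon^2+\|\hat x-x^\circ\|^2<1-\varepsilon$. It runs in polynomial time, and accepts with probability $o(1)$ when $u$ is uniform. By Assumption 3.3, it also accepts with probability $o(1)$ when $u=Hs+e$. ∎
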